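# Efficient cut generating functions halve the integrality gap in a data-independent number of rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basu and Sankaranarayanan asked for cut generating functions that are cheap to evaluate and provably strong. Their guarantee concerns one round of cuts and deteriorates with the denominator of the right-hand side. We show that dependence on the data disappears when cuts are applied in rounds. We use a subfamily of their generalized cross-polytopes, consisting of simplices whose gauges and trivial liftings are computable in polynomial time. A round adds all cuts that these simplices generate from corner relaxations formed with valid inequalities. For every compact convex set or rational polyhedron with $n$ integer variables, $O(n^7\log^3(2n))$ rounds close half of the integrality gap of every bounded linear objective. The bound is independent of the coefficients, the number of constraints and the number of continuous variables. For $n$-row corner relaxations with arbitrary real data, $n^{O(1)}\log(1/\varepsilon)$ rounds approximate the closure of all trivially lifted lattice-free cuts within a factor $1+\varepsilon$. In the general setting, $\Omega(n/\log n)$ rounds can be necessary, and split cuts admit no data-independent bound even for $n=2$. We do not give an efficient method for selecting the cuts.

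## 1. Introduction

For $R\in\mathbb R^{n\times k}$, $P\in\mathbb R^{n\times\ell}$ and $b\in\mathbb R^n\setminus\mathbb Z^n$, consider the mixed-integer corner polyhedron
$$X(R,P)=\operatorname{conv}\{(s,y)\in\mathbb R^k_+\times\mathbb Z^\ell_+ : Rs+Py\in b+\mathbb Z^n\}.$$
Let $B$ be a closed convex set whose interior contains $0$ and misses $b+\mathbb Z^n$. Its gauge is $\psi_B(r)=\inf\{t>0:r\in tB\}$, and its trivial lifting is $\widetilde\psi_B(p)=\min\{1,\inf_{z\in\mathbb Z^n}\psi_B(p+z)\}$. They give the valid inequality
$$\sum_i\psi_B(r_i)s_i+\sum_j\widetilde\psi_B(p_j)y_j\ge1. \tag{1.1}$$
Let $M(R,P)$ be the set of nonnegative points that satisfy (1.1) for every maximal such $B$.

Basu and Sankaranarayanan [7] asked for a family of sets $B$ that is *efficient*, in that the coefficients of (1.1) are easy to compute, and *good*, in that its cuts approximate those of all lattice-free sets. They proposed the generalized cross-polyhedra. For rational $b$ with largest denominator $q$, their approximation factor is $(q\,4^{n-1}\operatorname{Flt}(n))^{n-1}$, where $\operatorname{Flt}(n)$ is the flatness constant.

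Denominators in a simplex tableau can be enormous, so one would like a guarantee without $q$. Averkov, Basu and Paat [2] showed that one round of cuts cannot provide it unless the sets may have more than $2^{n-1}$ facets. Solvers, however, generate new cuts from old ones. This suggests another form of the question.

**Question 1.1.** Is there an efficient family whose cuts close a fixed fraction of the integrality gap in a number of rounds that is polynomial in $n$ and independent of all other data?

We answer it affirmatively with the following simplices.

**Definition 1.2 (Tower).** The only tower in $\mathbb R$ is $[0,1]$. Let $\Delta'\subseteq\mathbb R^{e-1}$ be a tower with barycentric coordinates $\sigma_0,\dots,\sigma_{e-1}$. Thus the $\sigma_l$ are affine, they sum to $1$, and $\Delta'=\{y:\sigma_l(y)\ge0\text{ for all }l\}$. For real numbers $\lambda_0,\dots,\lambda_{e-1}$ with sum $\lambda\ge1$, the simplex
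$$\Delta=\{(t,y)\in\mathbb R\times\mathbb R^{e-1}: t\le1,\ \ \sigma_l(y)+\lambda_lt\ge0\text{ for all }l\}$$
is a *tower* in $\mathbb R^e$.

The base of $\Delta$ lies at $t=1$, its apex at $t=-1/\lambda\ge-1$, and its slice at $t=0$ is $\Delta'$. By induction, a tower has no integer point in its interior.

**Definition 1.3 (Tower cuts and rounds).** Let $Q\subseteq\mathbb R^N$ be closed and convex, and let $x:\mathbb R^N\to\mathbb R^n$ be affine. A point $v\in Q$ is *feasible* if $x(v)\in\mathbb Z^n$. Take an affine map $U:\mathbb R^n\to\mathbb R^e$ with integer coefficients and $e\le n$. Take affine functions $s_i$, nonnegative on $Q$, and vectors $f,r_i\in\mathbb R^e$ such that
$$U(x(v))=f+\sum_ir_is_i(v)\qquad\text{for all }v\in Q. \tag{1.2}$$
If $\Delta\subseteq\mathbb R^e$ is a tower with $f$ in its interior, then
$$\sum_i\psi_{\Delta-f}(r_i)\,s_i(v)\ge1$$
is a *tower cut* for $Q$ with $e$ rows. Put $Q^{(0)}=Q$, and let $Q^{(j+1)}$ consist of the points of $Q^{(j)}$ that satisfy all tower cuts for $Q^{(j)}$.

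A tower cut is an instance of (1.1), so it holds at every feasible point. If some $s_i$ is a coordinate of $x$, we can translate $r_i$ by any integer vector by changing $U$. The trivial lifting selects the best translation, so lifted cuts are included.

### 1.1. Summary of results

**1.** Our main result applies to general mixed-integer sets.

**Theorem 1.4.** *There is a nondecreasing sequence of integers $\rho_n=O(n^7\log^3(2n))$ with the following property. Suppose that $Q$ is compact and convex, or that $Q$ is a rational polyhedron and $x$ has rational coefficients. Let $g$ be an affine function with $g\le0$ at all feasible points and $g\le H$ on $Q$, where $H>0$. Then for every $j\ge1$,*
$$g\le2^{-j}H\quad\text{on }Q^{(j\rho_n)}.$$
*In particular, $Q^{(\rho_n)}=\emptyset$ if there is no feasible point.*

**2.** For corner polyhedra we obtain an approximation factor arbitrarily close to $1$, uniformly in $b$.

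**Theorem 1.5.** *Let $Q=\mathbb R^k_+\times\mathbb R^\ell_+$, $x(s,y)=(Rs+Py-b,\,y)$ and $j\ge1$.*

*(i) For all real $R,P,b$, we have $Q^{(j\rho_{n+1})}\subseteq(1-2^{-j})M(R,P)$. Cuts with at most $n+1$ rows suffice.*

*(ii) For rational $R,P,b$, we have $Q^{(j\rho_{n+\ell})}\subseteq(1-2^{-j})X(R,P)$.*

**3.** For one objective, the number of cuts can also be bounded independently of the data.

**Theorem 1.6.** *In Theorem 1.4, suppose that $Q$ is compact. Then $g\le2^{-j}H$ is implied by $Q$ and a sequence of at most $j(n+2)^{4\rho_n}$ tower cuts, each generated from $Q$ and its predecessors.*

**4.** Towers belong to the family of [7], and their cut coefficients are computable in polynomial time.

**Theorem 1.7.** *Every tower $\Delta\subseteq\mathbb R^e$ is maximal lattice-free and is an affine unimodular image of a generalized cross-polytope. For $f\in\operatorname{int}\Delta$, evaluating $\psi_{\Delta-f}(p)$ or deciding whether $\widetilde\psi_{\Delta-f}(p)\le\kappa$ takes $O(e^2)$ arithmetic and rounding operations. For rational data, $\widetilde\psi_{\Delta-f}(p)$ can be computed exactly in polynomial time.*

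**5.** Towers cannot be replaced by splits, and the number of rounds must grow almost linearly with $n$.

**Theorem 1.8.** *(i) For every $j$ and $\varepsilon>0$ there is a rational polyhedron in the variables $(x,t)\in\mathbb R^2\times\mathbb R$ on which $t\le1$, and on which $t\le0$ whenever $x\in\mathbb Z^2$, whose $j$-th split closure contains a point with $t>1-\varepsilon$.*

*(ii) Any $\rho_n$ for which Theorem 1.4 holds satisfies $\rho_n\ge n/(2\log_2(n+1))$.*

### 1.2. Discussion

A tower in dimension $n$ has $n+1$ facets. For $n\ge3$, the result of [2] therefore rules out a data-independent guarantee for one round. Theorem 1.5 shows that polynomially many rounds can take the place of exponentially many facets.

The proof encodes the violation of an inequality as a concave function that is positive only on a lattice-free set. Away from the boundary of this set, a barrier function measures the progress of the cuts. Near the boundary the barrier is unbounded, and this is where the data would ordinarily enter the estimate. We show that wherever the barrier is large, a tilted inequality reduces the problem to one in lower dimension. All these subproblems are handled in the same rounds, so the costs of successive dimensions add instead of multiplying.

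The results have three limitations. They assert the existence of cuts and leave cut selection open. The functions $s_i$ in (1.2) may be slacks of aggregated inequalities, and we do not claim that relaxations read from simplex bases suffice. Finally, the exponent $7$ has not been optimized, and we make no claim about practical performance.

### 1.3. Related literature

Split closures converge to the mixed-integer hull of a rational polyhedron [14, 13], although not always finitely [12]. For rational polyhedra without integer points, Cook, Coullard and Turán [11] bounded the Chvátal rank by a function of the dimension, of order $n^{O(n)}$. One-round approximation guarantees appear in [5] for two rows and in [2, 7] for any number of rows.

The closest work on convergence rates is that of Bhardwaj and Narayanan [8]. They obtain a polynomial bound on split rank by repeatedly halving the largest violation, choosing splits from the dual lattice in a local norm defined by slacks. Lemma 2.11 builds on that idea. By Theorem 1.8(i), no bound for split cuts in our setting can be independent of the data.

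Pyramids and coproducts with unique minimal liftings come from [1]. Extending a lattice-free slice by separation is used in [2, 7], and height functions are used to study rank in [6]. Our thin sets are related to the lexicographic disjunctions of [10]. Optimizing a volume over lattice subspaces is familiar from subspace flatness [15]. The counting argument for Theorem 1.8(ii) follows the method of [9].

### 1.4. Outline

Section 2 proves Theorems 1.4–1.6. Section 3 gives the lifting algorithm and proves Theorem 1.7. Section 4 proves Theorem 1.8.

## 2. Approximation by towers

We first describe tower cuts without reference to (1.2).

**Lemma 2.1.** *Regard the barycentric coordinates $\sigma_0,\dots,\sigma_e$ of a tower $\Delta$ as functions of $v$ through $U(x(v))$. Suppose that $g$ is affine, that $\kappa_0,\dots,\kappa_e>0$, and that*
$$g\le\kappa_l\sigma_l\quad\text{on }Q\qquad(l=0,\dots,e). \tag{2.1}$$
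*Then $g\le0$ is a tower cut for $Q$, up to positive scaling. Every tower cut arises in this way.*

*Proof.* Let $q_l$ be the vertex of $\Delta$ at which $\sigma_l=1$. Put $s_l=\sigma_l-g/\kappa_l$, $\theta=\sum_l1/\kappa_l$ and $f=\sum_lq_l/(\theta\kappa_l)\in\operatorname{int}\Delta$. The $s_l$ are nonnegative on $Q$, and $\sum_ls_l=1-\theta g$. Hence
$$U(x(v))=\sum_l\sigma_lq_l=\sum_ls_lq_l+\theta gf=f+\sum_l(q_l-f)s_l.$$
Since $\psi_{\Delta-f}(q_l-f)=1$, the cut is $\sum_ls_l\ge1$, which is $g\le0$.

Conversely, $\psi_{\Delta-f}$ is the maximum of the linear functions $r\mapsto1-\sigma_l(f+r)/\sigma_l(f)$. By (1.2), the function $g=1-\sum_i\psi_{\Delta-f}(r_i)s_i$ satisfies (2.1) with $\kappa_l=1/\sigma_l(f)$. ∎

From now on, *coordinates* on $\mathbb R^n$ are affine functions $x_1,\dots,x_n$ that together map $\mathbb Z^n$ bijectively onto $\mathbb Z^n$. Concave functions on $\mathbb R^n$ are real-valued, and therefore continuous.

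A family $\mathcal F$ of open convex sets is *hereditary* if it contains $\emptyset$ and all open convex subsets of its members. Its operator acts on concave functions by
$$\mathsf Fh=\inf\{\alpha:\ \alpha\text{ affine},\ \ \alpha\ge h-1,\ \ \{h>\alpha\}\in\mathcal F\}.$$
We call these functions $\alpha$ *admissible*. Every affine majorant of $h$ is admissible, so $\mathsf Fh$ is concave and $h-1\le\mathsf Fh\le h$. The operator is monotone, and $\mathsf F(h+\beta)=\mathsf Fh+\beta$ for affine $\beta$.

Let $\mathcal T$ be the family of open convex sets that are mapped into a tower by $(x_1,\dots,x_e)$, for some coordinates and some $e\le n$. Let $\mathsf T$ be its operator.

**Lemma 2.2.** *If $g$ is affine, $h$ is concave and $g\le h\circ x$ on $Q$, then $g\le(\mathsf Th)\circ x$ on $Q^{(1)}$.*

*Proof.* Let $\alpha$ be admissible. We show that $g\le\alpha\circ x$ on $Q^{(1)}$, which is clear if $h\le\alpha$. Otherwise, the barycentric coordinates $\sigma_l$ of some tower are positive on the nonempty open set $\{h>\alpha\}$. Thus $h-\alpha\le0$ on each halfspace $\{\sigma_l\le0\}$. Lagrangian duality gives $\kappa_l\ge0$ with $h-\alpha\le\kappa_l\sigma_l$ on $\mathbb R^n$. Since $h>\alpha$ somewhere, $\kappa_l>0$. Apply Lemma 2.1 to $g-\alpha\circ x$. ∎

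The central statement of this section is the following.

**Theorem 2.3.** *If $h$ is concave, $h\le1$ on $\mathbb R^n$ and $h\le0$ on $\mathbb Z^n$, then $\mathsf T^{\rho_n}h\le1/2$.*

We first derive Theorems 1.4 and 1.5 from it. The function $2\mathsf T^{\rho_n}h$ again satisfies its hypotheses. So for such $h$, any closed convex $Q$ and any affine $g$, Lemma 2.2 gives
$$g\le h\circ x\text{ on }Q\quad\Longrightarrow\quad g\le2^{-j}\text{ on }Q^{(j\rho_n)}. \tag{2.2}$$

*Proof of Theorem 1.4.* Assume $Q\ne\emptyset$ and $H=1$, and fix $\eta>0$. We claim that there is $\theta>0$ such that $\operatorname{dist}(x(v),\mathbb Z^n)\ge\theta$ whenever $v\in Q$ and $g(v)\ge\eta$.

For compact $Q$ this follows by continuity. In the rational case, write $Q$ as a polytope plus a cone whose generators are mapped to integer vectors by the linear part of $x$. As $g$ is bounded above, it does not increase along these generators. Subtracting nonnegative integer multiples of them moves any $v\in Q$ into a fixed compact subset of $Q$. This preserves $x(v)$ modulo $\mathbb Z^n$ and does not decrease $g$, so the claim follows from the compact case.

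Define
$$h(z)=\sup_{v\in Q}\{g(v)-\|z-x(v)\|/\theta\}-\eta.$$
This function is finite, concave, at most $1$, and nonpositive on $\mathbb Z^n$. Also $g-\eta\le h\circ x$ on $Q$. Apply (2.2) and let $\eta\to0$. For the last assertion of the theorem, take $g\equiv1$. ∎

*Proof of Theorem 1.5.* (i) Fix $B$, and let $J$ be the set of indices $i$ with $\inf_{z\in\mathbb Z^n}\psi_B(p_i+z)>1$. Choose $z_i\in\mathbb Z^n$ arbitrarily for $i\notin J$, and put $z_i=0$ for $i\in J$. Define
$$x'=Rs+\sum_i(p_i+z_i)y_i-b,\qquad x_0=\sum_{i\in J}y_i,$$
$$g=1-\sum_i\psi_B(r_i)s_i-\sum_{i\notin J}\psi_B(p_i+z_i)y_i-x_0.$$
The entries of $(x_0,x')$ are integer combinations of those of $x$. Choose $\Gamma\ge1$ with $\Gamma\ge\psi_B(p_i)$ for $i\in J$. Sublinearity of $\psi_B$ shows that on $Q$,
$$g\le h(x_0,x'):=\min\{1,\ 1-x_0,\ 1-\psi_B(x'+b)+(\Gamma-1)x_0\}.$$
At an integer point, the second term is nonpositive if $x_0\ge1$, and the third is nonpositive if $x_0\le0$. Apply (2.2) to the map $(x_0,x')$, omitting $x_0$ if $J=\emptyset$. Taking infima over the $z_i$ yields (1.1) with right-hand side $1-2^{-j}$.

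(ii) For rational data, $X(R,P)$ is described within $Q$ by inequalities $c\cdot(s,y)\ge1$ with $c\ge0$. Apply Theorem 1.4 to $g=1-c\cdot(s,y)$. ∎

To prove Theorem 2.3, we introduce a second family, the thin sets. We show that towers simulate their operator, and then that this operator converges quickly. Both steps use the next lemma.

### 2.1. A criterion for geometric convergence

We need two facts about an open convex set $V$.

**(E1)** If an affine subspace $W$ meets $V$, then every affine function on $W$ that is nonnegative on $V\cap W$ has an affine extension that is nonnegative on $V$. This is the Hahn–Banach theorem. A nonzero extension is positive on $V$.

**(E2)** Let $h\le1$ be concave and nonpositive outside $V$, and let $\beta$ be affine and nonnegative on $V$. Then the convex set $\{h>\beta\}$ misses the boundary of $V$, so it is either disjoint from $V$ or contained in $V$. In the second case $h-\beta\le1$ everywhere.

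**Lemma 2.4.** *Let $\mathcal F$ be hereditary, let $h\le1$ be concave, and put $V=\{h>0\}$. Let $W$ be an affine subspace and let $0<\gamma<1\le C$. Suppose that $\mathcal A$ is a set of affine functions on $W$, with infimum $\Psi$, such that*

*(a) $1\le\Psi\le C$ on $V\cap W$;*

*(b) for each $\alpha\in\mathcal A$, every open convex $O\subseteq V$ with $\Psi>\alpha-\gamma$ on $O\cap W$ belongs to $\mathcal F$.*

*Then $\mathsf F^jh\le C\exp(-\gamma j/C)$ on $W$ for all $j\ge0$.*

*Proof.* Put $h_j=\mathsf F^jh$ and $c_j=(1-\gamma/C)^j$. Since $h_j\le0$ outside $V$, it suffices to prove that $h_j\le c_j\Psi$ on $V\cap W$, and we may assume this set is nonempty. The case $j=0$ follows from (a).

Suppose that the bound holds for $j$, and fix $\alpha\in\mathcal A$. By (E1), $c_j(\alpha-\gamma)$ has an extension $\beta$ that is nonnegative on $V$. Let $O=\{h_j>\beta\}$.

If $O$ misses $V$, then $h_{j+1}\le h_j\le\beta$ on $V$. Otherwise (E2) gives $O\subseteq V$ and $\beta\ge h_j-1$. On $O\cap W$ we have $c_j\Psi\ge h_j>c_j(\alpha-\gamma)$, so $O\in\mathcal F$ by (b). Thus $\beta$ is admissible, and again $h_{j+1}\le\beta$.

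Taking the infimum over $\alpha$ gives $h_{j+1}\le c_j(\Psi-\gamma)\le c_{j+1}\Psi$ on $V\cap W$. ∎

### 2.2. Thin sets

Given coordinates, write $W_i=\{x_1=\dots=x_i=0\}$, with $W_0=\mathbb R^n$.

**Definition 2.5.** An open convex set $V$ is *$j$-confined* in these coordinates if
$$|x_i|<1\text{ on }V\cap W_{i-1}\qquad(i=1,\dots,j).$$
It is *thin* if, for some coordinates and some $0\le j\le n$, it is $j$-confined and misses $W_j$. Thin sets form a hereditary family, whose operator we denote by $\mathsf L$.

We use two immediate consequences of the definition. If $V$ is $j$-confined and $V\cap W_j$ is thin in $W_j\cong\mathbb R^{n-j}$, then $V$ is thin. If a linear map $\pi$ sends $\mathbb Z^n$ onto $\mathbb Z^e$ and $\pi V$ is thin, then $V$ is thin.

Below, $a_i^+$ and $a_i^-$ denote functions of the form
$$a_i^\pm=\pm x_i+(\text{a real linear combination of }x_1,\dots,x_{i-1}). \tag{2.3}$$
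The two combinations may differ, and their coefficients may be arbitrarily large.

**Lemma 2.6.** *Let $\sigma,\sigma'$ be affine functions of $x_1,\dots,x_j$. Suppose that their restrictions to $W_{j-1}$ are $x_j-m$ and $m+1-x_j$, in either order, where $m\in\mathbb Z$. For $0<\theta\le1/3$, the set*
$$O=\{\sigma>0,\ \ \sigma'>\theta,\ \ a_i^+<\theta\text{ and }a_i^-<\theta\text{ for all }i<j\}$$
*belongs to $\mathcal T$.*

No margin is required in the inequality $\sigma>0$. This is what allows towers to handle regions that come arbitrarily close to an integer point.

*Proof.* Translate $x_j$ so that $m=0$. For $i=j,j-1,\dots,1$ we construct a list of affine functions of $x_1,\dots,x_j$ with two properties:

- all are positive on $O$, and the last exceeds $\theta$ on $O$;
- their restrictions to $W_{i-1}$ are the barycentric coordinates of a tower in the variables $x_i,\dots,x_j$.

For $i=j$, take $(\sigma,\sigma')$.

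Given the list for $i+1$, its sum restricts on $W_{i-1}$ to $1+\lambda x_i$ for some $\lambda$. Replacing $x_i$ by $-x_i$ and interchanging $a_i^+$ and $a_i^-$ if necessary, assume $\lambda\ge0$. If $\lambda<1$, subtract $(1-\lambda)a_i^-$ from the last function. This function stays positive on $O$, its restriction to $W_i$ is unchanged, and $\lambda$ becomes $1$. So we may assume $\lambda\ge1$.

Append $\lambda(1-a_i^+)$ to the list and divide every function by $1+\lambda$. On $W_{i-1}$ the new functions sum to $1$ and describe a tower as in Definition 1.2. On $O$ they are positive, and the last exceeds $(1-\theta)/2\ge\theta$.

The list for $i=1$ proves the lemma. ∎

**Proposition 2.7.** *For every concave $h$ and every integer $t\ge0$,*
$$\mathsf T^th\le\mathsf Lh+3n\exp\left(-\frac{t}{27n^2}\right).$$

*Proof.* Subtract from $h$ a function that is admissible for $\mathsf L$. It then suffices to prove $\mathsf T^th\le3n\exp(-t/(27n^2))$ when $h\le1$ and $V=\{h>0\}$ is thin and nonempty.

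Use coordinates that show $V$ to be thin, and let $k\ge1$ be least with $V\cap W_k=\emptyset$. After a sign change, $x_k>0$ on $V\cap W_{k-1}$. By (E1), extend $x_k$ from $W_{k-1}$, and extend $1\mp x_i$ from $W_{i-1}$ for each $i\le k$. We obtain a function $a_0$, equal to $x_k$ on $W_{k-1}$, and functions $a_i^\pm$ of the form (2.3), such that
$$a_0>0,\qquad a_i^\pm<1\quad(i\le k)\qquad\text{on }V.$$

Let $\gamma=1/(9n)$. For $\iota=(i,\pm)$ with $i\le k$, put $d_\iota=a_i^\pm-2i\gamma$. For each set $J$ of such indices, define
$$\alpha_J=3n-\sum_{\iota\in J}d_\iota,\qquad\text{so that}\qquad\Psi:=\min_J\alpha_J=3n-\sum_\iota\max\{d_\iota,0\}.$$
Then $1\le\Psi\le3n$ on $V$, and
$$\alpha_J-\Psi=\sum_{\iota\in J}\max\{-d_\iota,0\}+\sum_{\iota\notin J}\max\{d_\iota,0\}.$$
Let $O\subseteq V$ be open and convex with $\Psi>\alpha_J-\gamma$ on $O$. On $O$ we then have $d_\iota>-\gamma$ for $\iota\in J$, and $d_\iota<\gamma$ for $\iota\notin J$. We show that $O\in\mathcal T$.

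If $J=\emptyset$, then all $a_i^\pm<(2n+1)\gamma\le1/3$ on $O$. Lemma 2.6 applies with $j=k$, $\sigma=a_0$, $\sigma'=1-a_k^+$ and $\theta=1/3$.

Otherwise, choose $(j,\pm)\in J$ with $j$ least, and write $a$ for the corresponding function $a_j^\pm$. Put $\theta=(2j-1)\gamma\le1/3$. On $O$ we have $\theta<a<1$, and $a_i^\pm<(2i+1)\gamma\le\theta$ for $i<j$. Lemma 2.6 applies with $\sigma=1-a$ and $\sigma'=a$.

Lemma 2.4, with $W=\mathbb R^n$ and $C=3n$, completes the proof. ∎

### 2.3. A barrier adapted to the lattice

The width of $K$ in direction $u$ is $\sup_{y,y'\in K}u\cdot(y-y')$.

**Theorem 2.8 (Flatness).** *A nonempty open convex set $K\subseteq\mathbb R^d$ without integer points has width at most $d^{5/2}$ in some nonzero integer direction. If $K$ is an ellipsoid, the bound can be replaced by $d$.*

For the first statement see [4] and [2, Section 3.1]. The second is Banaszczyk's transference theorem [3].

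**Lemma 2.9.** *If an open ellipsoid in $\mathbb R^e$ has no integer point and $0<\kappa\le1/e$, then its concentric copy scaled by $\kappa$ is thin.*

*Proof.* Let $c$ be the center. By Theorem 2.8 there is a primitive integer vector $u$ with $|u\cdot(y-c)|<1/2$ on the small ellipsoid. If $m$ is an integer nearest to $u\cdot c$, the small ellipsoid is $1$-confined with first coordinate $u\cdot y-m$.

If it misses the hyperplane $u\cdot y=m$, we are done. This is always so for $e=1$. Otherwise, use the Euclidean norm in which the large ellipsoid has radius $1$, and let $t$ be the distance from $c$ to the hyperplane. The two slices are concentric balls of radii $\sqrt{1-t^2}$ and $\sqrt{\kappa^2-t^2}\le\kappa\sqrt{1-t^2}$. The smaller slice is thin by induction. ∎

**Definition 2.10.** Let $K\subseteq\mathbb R^d$ be nonempty, open and convex. A *frame* is a tuple $p=(p_1,\dots,p_e)$, with $0\le e\le d$, of affine functions that are positive on $K$ and whose gradients form a basis of a rational subspace $E$. Let $\det p$ be the absolute determinant of these gradients relative to a basis of $E\cap\mathbb Z^d$, with $\det p=1$ if $e=0$. For $y\in K$, put
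$$\Phi_p(y)=\log\big((3d^3)^e\det p\big)-\sum_{i=1}^e\log p_i(y),\qquad\Phi(y)=\sup_p\Phi_p(y).$$

**Lemma 2.11.** *Suppose that $K$ has no integer point, and let $\xi\in K$. Then $0\le\Phi(\xi)<\infty$, and the following hold.*

*(i) There is an affine function $\mu_\xi$ with $\mu_\xi\le\Phi$ on $K$ and $\mu_\xi(\xi)=\Phi(\xi)$, such that every open convex subset of $\{y\in K:\Phi(y)<\mu_\xi(y)+1/(16d^3)\}$ is thin.*

*(ii) If $0<\delta<1$ and $\Phi(\xi)>d\log(3d^4/\delta)$, then there are a primitive $u\in\mathbb Z^d$ and an affine function $\alpha$ such that $\alpha(\xi)=2\delta$ and $|u\cdot(y-\xi)|\le\alpha(y)$ for all $y\in K$.*

*Proof.* The empty frame gives $\Phi\ge0$. Rescaling a function $p_i$ does not change $\Phi_p$. We may therefore normalize frames so that $p_i(y)=1-c_i\cdot(y-\xi)$, where the $c_i$ lie in the compact convex set
$$D=\{c:\ c\cdot(y-\xi)\le1\text{ for all }y\in K\}.$$
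The determinant is the Euclidean volume spanned by the $c_i$, which is bounded, divided by the covolume of $E\cap\mathbb Z^d$. Only finitely many rational subspaces have covolume below a given bound. Hence the supremum defining $\Phi(\xi)$ is attained.

Fix a maximizing frame $p$, with vectors $c_1,\dots,c_e$ spanning $E$. A basis of $E\cap\mathbb Z^d$ defines a linear map $\pi:\mathbb R^d\to\mathbb R^e$ that sends $\mathbb Z^d$ onto $\mathbb Z^e$. The functions $t_i(y)=c_i\cdot(y-\xi)$ depend only on $\pi y$, so we also regard them as functions on $\mathbb R^e$.

**Claim.** No $\zeta\in\mathbb Z^e$ satisfies $\sum_i|t_i(\zeta)|<1/2$. In particular, $e\ge1$.

Suppose that such a $\zeta$ exists. Every $c\in D\cap E$ has coefficients of absolute value at most $1$ in the basis $c_1,\dots,c_e$, since otherwise an exchange would increase $\det p$. Consequently $\pi K$ contains every point at which $\sum_i|t_i|<1$. Indeed, a point outside $\pi K$ is separated from it by some $c\in D\cap E$ whose function $c\cdot(y-\xi)$ is at least $1$ at that point.

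Thus there is $y_0\in K$ with $\pi y_0=2\zeta-\pi\xi$. The point $z=(\xi+y_0)/2$ lies in the fiber $K\cap\pi^{-1}(\zeta)$. This fiber is relatively open in an integer translate of $E^\perp$ and has no integer point, so $e<d$. Theorem 2.8 gives $u\in\mathbb Z^d\setminus E$ with $u\cdot(y-z)\le d^3$ on the fiber. By (E1), some $u'\in u+E$ satisfies
$$u'\cdot(y-z)\le d^3\qquad\text{for all }y\in K.$$
Applying this to $(y+y_0)/2$ gives $u'\cdot(y-\xi)\le2d^3$ on $K$. Hence $u'/(2d^3)\in D$.

Append this vector to the frame. The new span $E+\mathbb Ru$ is rational, and since $u$ is integral, the new determinant is at least $\det p/(2d^3)$. The value at $\xi$ increases by at least $\log(3/2)$. This contradicts maximality and proves the claim.

(i) Put $\mu_\xi=\Phi(\xi)+\sum_it_i$. For $t<1$ we have $-\log(1-t)-t\ge\min\{t^2,1\}/4$. Therefore, on $K$,
$$\Phi-\mu_\xi\ \ge\ \Phi_p-\mu_\xi\ =\ \sum_i\big(-\log(1-t_i)-t_i\big)\ \ge\ \frac14\sum_i\min\{t_i^2,1\}.$$
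So $\mu_\xi\le\Phi$, and $\pi$ maps the set in (i) into the ellipsoid $\sum_it_i^2<1/(4e^3)$. By the claim and the Cauchy–Schwarz inequality, the ellipsoid $\sum_it_i^2<1/(4e)$ has no integer point. The smaller ellipsoid is thin by Lemma 2.9, and (i) follows.

(ii) The hypothesis gives $\det p>(d/\delta)^e$. The simplex $\delta\operatorname{conv}\{0,c_1,\dots,c_e\}\subseteq\delta D$ therefore has volume $\delta^e\det p/e!>1$ relative to $E\cap\mathbb Z^d$. It must contain two points $c,c'$ whose difference $u=c-c'$ is a nonzero integer vector.

The functions $\delta-c\cdot(y-\xi)$ and $\delta-c'\cdot(y-\xi)$ are nonnegative on $K$, and they differ by $u\cdot(y-\xi)$. Let $\alpha$ be their sum. Dividing $u$ by the greatest common divisor of its entries preserves the required inequality. ∎

### 2.4. Proof of Theorem 2.3

Set
$$\delta=\frac1{20n},\qquad C=1+n\log\frac{3n^4}{\delta},\qquad r=\left\lceil16n^3C\log\frac C\delta\right\rceil,\qquad m_d=1+d(r+1).$$

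**Proposition 2.12.** *Let $0\le d\le n$. Suppose that $h\le1$ is concave and that $V=\{h>0\}$ has no integer point and is $(n-d)$-confined. Then $\mathsf L^{m_d}h\le5d\delta$.*

*Proof.* We use induction on $d$. Put $W=W_{n-d}$ and $K=V\cap W$. If $K=\emptyset$, then $V$ is thin and $\mathsf Lh\le0$. This covers $d=0$, when $W$ is an integer point.

Otherwise, identify $W$ with $\mathbb R^d$ and let $\Phi$ be the barrier of $K$. Define
$$h_1=\mathsf L^{m_{d-1}}h-(5d-1)\delta.$$

*Step 1: $h_1(\xi)\le0$ at every $\xi\in K$ with $\Phi(\xi)>C-1$.* Take $u$ and $\alpha$ from Lemma 2.11(ii). By (E1), extend $2\alpha$ to an affine function $\beta$ that is nonnegative on $V$. Then $\beta(\xi)=4\delta$.

Let $V'=\{h>\beta\}$. If $V'$ misses $V$, then $h(\xi)\le4\delta$, and so $h_1(\xi)\le0$. Otherwise (E2) gives $V'\subseteq V$ and $h-\beta\le1$. On $V'\cap W$ we have $2\alpha<h\le1$, and hence $|u\cdot(y-\xi)|<1/2$.

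Choose the next coordinate to be $u\cdot y-a$, where $a$ is an integer nearest to $u\cdot\xi$. Then $V'$ is $(n-d+1)$-confined. The induction hypothesis, applied to $h-\beta$, gives
$$\mathsf L^{m_{d-1}}h\le\beta+5(d-1)\delta.$$
Evaluating at $\xi$ completes Step 1. The function on the left is the same for all $\xi$, so the $m_{d-1}$ iterations are counted only once.

*Step 2: $\mathsf L^rh_1\le\delta$ on $W$.* The set $V_1=\{h_1>0\}$ is contained in $V$, and $0\le\Phi\le C-1$ on $V_1\cap W$ by Step 1. Apply Lemma 2.4 to $h_1$, with $\gamma=1/(16n^3)$ and $\mathcal A=\{C-\mu_\xi:\xi\in K\}$.

Here $\Psi=C-\Phi$ on $K$, so condition (a) holds. A set $O$ as in condition (b) is $(n-d)$-confined, and $O\cap W$ is thin in $W$ by Lemma 2.11(i). Hence $O$ is thin. We conclude that $\mathsf L^rh_1\le C\exp(-\gamma r/C)\le\delta$ on $W$.

*Step 3.* The set $\{\mathsf L^rh_1>\delta\}$ lies in $V$ and misses $W$, so it is thin. Therefore $\mathsf L^{r+1}h_1\le\delta$ everywhere, which is the assertion. ∎

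*Proof of Theorem 2.3.* Every open convex set is $0$-confined, so Proposition 2.12 gives $\mathsf L^{m_n}h\le1/4$. Put $t=\lceil27n^2\log(12nm_n)\rceil$. By Proposition 2.7, $\mathsf T^th'\le\mathsf Lh'+1/(4m_n)$ for every concave $h'$. The operators are monotone and commute with adding constants, so
$$\mathsf T^{tm_n}h\le\mathsf L^{m_n}h+\frac14\le\frac12.$$
Take $\rho_n=tm_n$. Since $m_n=O(n^5\log^2(2n))$ and $t=O(n^2\log(2n))$, it has the stated order. ∎

### 2.5. The number of cuts

*Proof of Theorem 1.6.* It suffices to treat $j=1$ and repeat. Replace $Q$ by its image in $\mathbb R^{n+1}$ under $v\mapsto(x(v),g(v))$. Tower cuts for the image pull back to tower cuts for $Q$. Note also that a tower cut for a set is a tower cut for each closed convex subset.

We show by induction on $i$ that if a compact convex set $Z\subseteq Q$ misses $Q^{(i)}$, then some sequence of at most $(n+2)^{2i}$ cuts removes all of $Z$. For $i=0$, the set $Z$ is empty.

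Suppose that $Z$ misses $Q^{(i+1)}$. By Helly's theorem, there are at most $n+2$ tower cuts $g_a\le0$ for $Q^{(i)}$ with no common solution in $Z$. By compactness, the same holds for the inequalities $g_a\le\eta$ with some $\eta>0$.

Fix $a$, and let $\sigma_l$ be the at most $n+1$ barycentric coordinates of its tower. By (2.1), each set $Q\cap\{g_a\ge\eta,\ \sigma_l\le0\}$ misses $Q^{(i)}$. Remove these sets by the induction hypothesis, and call what remains $Q'$.

The image of $Q'$ under $(g_a-\eta,\sigma_l)$ is compact, convex and disjoint from the quadrant $\mathbb R_+\times\mathbb R_-$. Strict separation, followed by a small perturbation of the normal vector, gives $\kappa_l>0$ with $g_a-\eta\le\kappa_l\sigma_l$ on $Q'$. By Lemma 2.1, $g_a\le\eta$ is a tower cut for $Q'$.

Doing this for every $a$ removes $Z$ with at most
$$(n+2)\big(1+(n+1)(n+2)^{2i}\big)\le(n+2)^{2i+2}$$
cuts. Finally, Theorem 1.4 allows us to take $i=2\rho_n$ and $Z=Q\cap\{g\ge H/2\}$. ∎

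## 3. An algorithm for trivial lifting in towers

Unwinding Definition 1.2, a tower has a triangular description
$$\Delta=\{z\in\mathbb R^e:A_i(z)\le\beta_i,\ i=0,\dots,e\}.$$
For $i\ge1$, the linear form $A_i$ is $z_i$ plus a combination of $z_1,\dots,z_{i-1}$, and $\beta_i=1$. The form $A_0$ is $-z_e$ plus a combination of $z_1,\dots,z_{e-1}$, and $\beta_0=0$. With $w_i=\beta_i-A_i(f)>0$, we have
$$\psi_{\Delta-f}(p)=\max_iA_i(p)/w_i. \tag{3.1}$$

> **Algorithm 3.1 (Deciding whether $\widetilde\psi_{\Delta-f}(p)\le\kappa$, for $\kappa\ge0$).**
>
> 1. For $i=1,\dots,e$, let $z_i$ be the largest integer with $A_i(p+z)\le\kappa w_i$, given $z_1,\dots,z_{i-1}$.
> 2. Answer yes if and only if $A_0(p+z)\le\kappa w_0$.

*Proof of Theorem 1.7.* A *copy of ratio $\kappa$* of a set is a translate of its multiple by $\kappa$. Use the notation of Definition 1.2. The slice of $q+\kappa\Delta$ at height $t\le q_1+\kappa$ is a copy of $\Delta'$ of ratio
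$$\kappa+\lambda(t-q_1), \tag{3.2}$$
and it is empty if this number is negative.

*Every copy of a tower of ratio $\kappa\ge1$ contains an integer point.* This is clear for $e=1$. In general, choose an integer $t\in[q_1,q_1+\kappa]$. The ratio (3.2) is then at least $1$, and induction applies.

*Lifting.* By the preceding statement, $\min_z\psi_{\Delta-f}(p+z)\le1$. Hence $\widetilde\psi_{\Delta-f}(p)\le\kappa$ exactly when the copy $\kappa(\Delta-f)-p$ contains an integer point.

Let $z_1$ be the largest integer height allowed by the base of this copy. If the slice at some lower integer height is nonempty, then by (3.2) the slice at $z_1$ has ratio at least $\lambda\ge1$ and contains an integer point. Thus the copy contains an integer point if and only if its slice at $z_1$ does. By induction, Algorithm 3.1 is correct.

Both the algorithm and (3.1) take $O(e^2)$ operations. For rational data, let $N_0$ be a common denominator of the coefficients of the affine functions $z\mapsto A_i(p+z)/w_i$, chosen with polynomial encoding length. The lifting is a multiple of $1/N_0$ in $[0,1]$, so bisection finds it exactly in polynomial time.

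*Maximality.* The base is a copy of $\Delta'$ of ratio $1+\lambda\ge2$, so its relative interior contains an integer point. The relative interior of every other facet contains that of a facet of $\{0\}\times\Delta'$. By induction, every facet has an integer point in its relative interior, and so $\Delta$ is maximal lattice-free.

*Relation to generalized cross-polytopes.* Write the apex as $(-1/\lambda,c)$. The copy $\lambda(\Delta'-c)$ contains an integer point $z$. The unimodular shear $(t,y)\mapsto(t,y-tz)$ fixes the slice at $t=0$ and replaces $c$ by $c+z/\lambda\in\Delta'$. After this shear, and with $-t$ as the last coordinate, $\Delta$ is the set built in [7, Section 2] from $\Delta'$, the new point $c$, and the parameters $\gamma=-1$ and $\mu=1/(1+\lambda)$. Induction on $e$ completes the proof. ∎

## 4. Limitations of splits and of few rounds: Proof of Theorem 1.8

**(i)** Choose rational vectors $a_m\to a=(1,\sqrt2)$, and put
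$$Q_m=\{(x,t)\in\mathbb R^2\times\mathbb R:\ t\le1-\|x\|_1,\ \ t\le m\,a_m\cdot x\}.$$
Then $t\le1$ on $Q_m$, and $t\le0$ whenever $x\in\mathbb Z^2$. The $j$-th split closure of $Q_m$ contains points above every integer $x$ and is preserved by decreasing $t$. It is therefore the hypograph of a finite concave function $h_{m,j}\le1-\|\cdot\|_1$.

Let $G=\{x:a\cdot x>0\}$. We claim that for each $j$,
$$h_{m,j}(x)\to1-\|x\|_1\quad\text{as }m\to\infty,\qquad\text{for all }x\in G.$$
Choosing $x\in G$ close to $0$ then proves (i).

The claim is clear for $j=0$. Suppose it holds for $j$. By concavity, the convergence is uniform on compact subsets of $G$. Fix $x\in G$, and let $\eta>0$ be so small that the closed Euclidean ball of radius $\eta$ about $x$ lies in $G$.

Consider a split $\{y:q<u\cdot y<q+1\}$ containing $x$, where $u\in\mathbb Z^2$ and $q\in\mathbb Z$. We write $x$ as a convex combination of two points of $G$ on its boundary lines, so that the weighted average of their $\ell_1$-norms is at most $\|x\|_1+2\eta$.

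- If $\|u\|_2\ge1/\eta$, both points can be chosen in the ball.
- Only finitely many other splits contain $x$. For each of them, change the sign of $u$ if necessary so that $q\ge0$, and take the points $qx/(u\cdot x)$ and $(q+1)x/(u\cdot x)$. The weighted average of their norms is exactly $\|x\|_1$. If $q=0$, the first point is $0\notin G$. Since $a$ is not parallel to $u$, we can move this point slightly along $u\cdot y=0$ into $G$, and compensate by moving the second point along $u\cdot y=1$.

All the chosen points lie in one compact subset of $G$. Hence $\liminf_mh_{m,j+1}(x)\ge1-\|x\|_1-2\eta$. Letting $\eta\to0$ proves the claim.

**(ii)** Let all variables be integer-constrained, and take
$$Q=\Big\{x\in\mathbb R^n:\sum_i|x_i-\tfrac12|\le\tfrac{n-1}2\Big\}.$$
This polytope has no integer point. Let $\nu_j$ be the largest number of points of $\{0,1\}^n$ that violate a single inequality valid for $Q^{(j)}$. The midpoint of two distinct such points lies in $Q$, so $\nu_0\le1$.

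An integer point that violates a tower cut $g\le0$ has $\sigma_l\le0$ for some $l$, so it violates one of the at most $n+1$ inequalities (2.1). Thus $Q^{(j+1)}$ is an intersection of halfspaces, each of which excludes at most $(n+1)\nu_j$ points of $\{0,1\}^n$.

Suppose that all points of $S\subseteq\{0,1\}^n$ violate one inequality valid for $Q^{(j+1)}$. Then $\operatorname{conv}S$ misses $Q^{(j+1)}$. By Helly's theorem, some $n+1$ or fewer of these halfspaces have no common point in $\operatorname{conv}S$. Every point of $S$ is excluded by one of them, so $\nu_{j+1}\le(n+1)^2\nu_j$.

If $Q^{(j)}=\emptyset$, then $\nu_j=2^n$. Therefore $(n+1)^{2j}\ge2^n$, which gives the bound. ∎
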